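\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\title{A Sharp Convergence Condition for High Order Approximation\\
of the Singular Value Decomposition in the Regular Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the refinement of an approximate singular value decomposition (SVD) of a complex matrix by methods that invert no matrix. We work in exact arithmetic and in the regular case, where the singular values are positive and pairwise distinct. Armentano and Yakoubsohn obtained methods of every order $p+1$ under a smallness condition with a constant $u_0\le 0.046$ and a factor $(\kappa K)^a$. Here $\kappa$ measures the inverse gaps, $K$ the largest singular value, and $a$ is $2$ or $4/3$. We prove that a variant of the Ogita--Aishima step, composed with itself, has order $p+1$ under the same condition with $a=1$ and $u_0=0.035$. It uses $6\lceil\log_2(p+1)\rceil$ matrix products per iteration. This follows from a test without the factor $K$, which compares the residual of each singular triplet with the gaps around it. If a finite continuation phase is run first, one may use the spectral norm and take $u_0=1/4$. For $u_0<1/4$ the length of that phase is bounded in terms of $u_0$ alone. Neither $a=1$ nor $u_0=1/4$ can be improved in a condition that guarantees a regular SVD. More generally, the method with continuation converges whenever the classical Weyl--Ostrowski enclosures of the singular values are pairwise disjoint and exclude zero.
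\end{abstract}

\section{Introduction}

\subsection{Notations and main goal}

Let $M\in\C^{m\times n}$, and fix integers $2\le q\le \ell\le m$ with $q\le n$. A triplet $(U,V,\Sigma)$ consists of $U\in\C^{m\times\ell}$, $V\in\C^{n\times q}$ and a real diagonal $\ell\times q$ matrix $\Sigma$ with entries $\sigma_1,\dots,\sigma_q$. We call $\Sigma$ and the triplet \emph{regular} if $\sigma_1>\dots>\sigma_q>0$. We put
\[
P=U^*U-I_\ell,\qquad Q=V^*V-I_q,\qquad \Delta=U^*MV-\Sigma,
\]
and we want to solve the SVD system
\begin{equation}\label{system}
P=0,\qquad Q=0,\qquad \Delta=0 .
\end{equation}
For $\ell=m$ and $q=n$ a regular solution is an SVD of $M$. Otherwise it is an SVD of the compression of $M$ to the ranges of $U$ and $V$.

For $1\le r\le\infty$ we write $\|\cdot\|_r$ for the $\ell^r$ norm of vectors and for the induced norm of matrices, and $r'$ for the conjugate exponent. We also use $\|A\|=\max(\|A\|_1,\|A\|_\infty)$, which is at least $\|A\|_2$. Following \cite{AY}, a sequence $(T_i)$ converges with order $p+1$ if $\|T_i-T_\infty\|\le c\,2^{-(p+1)^i+1}$ for some $c$, and we set
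\[
\kappa=\max\Bigl(1,\ \frac1{\sigma_q},\ \max_{i<j\le q}\Bigl(\frac1{\sigma_i-\sigma_j}+\frac1{\sigma_i+\sigma_j}\Bigr)\Bigr),
\qquad K=\max(1,\sigma_1).
\]

For each $p\ge1$, Armentano and Yakoubsohn \cite{AY} construct a map $H_p$ that needs no matrix inversion. Their main theorem says that its iterates converge with order $p+1$ to a solution of \eqref{system} if the initial triplet satisfies
\begin{equation}\label{AY}
\max\bigl((\kappa K)^a\|P\|,\ (\kappa K)^a\|Q\|,\ \kappa^aK^{a-1}\|\Delta\|\bigr)\le u_0,
\end{equation}
with $(a,u_0)$ as in the left part of Table~\ref{tab}. Our goal is to find the weakest condition of this type, together with an inversion-free method of order $p+1$ that converges under it. All computations are exact, and clusters of singular values are not considered.

\subsection{Construction of a quadratic method}\label{sec-quad}

We measure the error by the residuals
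\begin{equation}\label{RL}
R=U^*(MV-U\Sigma)=\Delta-P\Sigma,\qquad
L=V^*(M^*U-V\Sigma^*)=\Delta^*-Q\Sigma^*
\end{equation}
instead of $\Delta$. We look for a new triplet $(U(I+X),V(I+Y),\Sigma+S)$. Cancelling the first order terms of $R$, $L$, $P$ and $Q$ leads to
\begin{equation}\label{lin}
X\Sigma-\Sigma Y+S=R,\qquad Y\Sigma^*-\Sigma^*X+S^*=L,\qquad X+X^*=-P,\qquad Y+Y^*=-Q .
\end{equation}

To write a solution we cut matrices into blocks. If $\ell=q$, let $\I=\{1,\dots,q\}$, and the blocks are the entries. If $\ell>q$, let $\I=\{1,\dots,q+1\}$, where the last index stands for the whole group $q+1,\dots,\ell$, and put $\sigma_{q+1}=0$. We write $A_{ij}$ for a block and $A_{\cdot j}$ for a block column. When necessary, matrices are completed by zeros to size $\ell\times\ell$.

For a regular $\Sigma$ let
\[
c_{ij}=\frac{\sigma_j}{\sigma_j^2-\sigma_i^2},\quad
c'_{ij}=\frac{\sigma_i}{\sigma_j^2-\sigma_i^2}\quad(i\ne j),\qquad
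c_{jj}=-c'_{jj}=\frac1{4\sigma_j}\quad(j\le q),
\]
and $c_{q+1,q+1}=c'_{q+1,q+1}=0$. Let $D$ be the block diagonal matrix with $D_{jj}=(P_{jj}+Q_{jj})/4$ for $j\le q$ and $D_{q+1,q+1}=P_{q+1,q+1}/2$. We define $X$, $Y$ and the diagonal matrix $S$ by
\begin{equation}\label{XYS}
\begin{aligned}
X_{ij}&=c_{ij}R_{ij}+c'_{ij}L_{ij}-D_{ij} &&(i,j\in\I),\\
Y_{ij}&=c'_{ij}R_{ij}+c_{ij}L_{ij}-D_{ij} &&(i,j\le q),\\
S_{jj}&=(R_{jj}+L_{jj})/2 &&(j\le q).
\end{aligned}
\end{equation}
These matrices depend only on $(\Sigma,\Delta,P,Q)$. The quadratic method is the map
\[
F(U,V,\Sigma)=\bigl(U(I_\ell+X),\ V(I_q+Y),\ \Sigma+S\bigr).
\]
It is a variant of the refinement step of Ogita and Aishima \cite{OA20}, in which $\Sigma$ is carried along as an unknown and complex data are allowed.

\subsection{Construction of a method of order $p+1$}\label{sec-high}

For $p\ge1$, let $F_p$ be the composition of $\lceil\log_2(p+1)\rceil$ copies of $F$. If the initial triplet $(U_0,V_0,\Sigma_0)$ is accurate enough, we iterate $F_p$ at once. Otherwise we first run a continuation phase, which takes as input two numbers $\delta,\nu$ with
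\begin{equation}\label{deltanu}
\|\Delta_0\|_2\le\delta,\qquad \|P_0\|_2\le\nu,\qquad\|Q_0\|_2\le\nu .
\end{equation}
With $\sigma_j$ the entries of $\Sigma_0$, put
\begin{equation}\label{theta}
\theta=\max\Bigl(\frac{\delta}{\sigma_q},\ \max_{j<q}\frac{2\delta+\nu(\sigma_j+\sigma_{j+1})}{\sigma_j-\sigma_{j+1}}\Bigr).
\end{equation}
Since $q\ge 2$, we have $\nu\le\theta$. If $\theta=0$ the triplet is already a solution. For $0<\theta<1$ let
\[
\Gamma=\frac{56\,(3\theta+2\nu\sqrt q)}{(1-\nu)^2}.
\]

The continuation introduces the three errors gradually. For $0\le t\le1$ put
\[
A_t=I_\ell+tP_0,\qquad B_t=\Sigma_0+t\Delta_0,\qquad C_t=I_q+tQ_0 .
\]
For $Z\in\C^{\ell\times\ell}$ and $W\in\C^{q\times q}$, the \emph{data of $(Z,W,\Sigma)$ at time $t$} are $\Sigma$ and
\begin{equation}\label{datat}
\Delta=Z^*B_tW-\Sigma,\qquad P=Z^*A_tZ-I_\ell,\qquad Q=W^*C_tW-I_q .
\end{equation}

\medskip\noindent\textbf{Continuation algorithm.}
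\begin{enumerate}
\item Set $t=0$ and $(Z,W,\Sigma)=(I_\ell,I_q,\Sigma_0)$.
\item While $t<1$, do the following step:
\begin{enumerate}
\item replace $t$ by $\min\bigl(1,\ t+(1-\theta t)/\Gamma\bigr)$;
\item compute $(X,Y,S)$ by \eqref{XYS} from the data at time $t$;
\item replace $(Z,W,\Sigma)$ by $(Z(I_\ell+X),W(I_q+Y),\Sigma+S)$.
\end{enumerate}
\item Return $(U_0Z,V_0W,\Sigma)$.
\end{enumerate}

\subsection{Main results}

For a regular triplet and $i,j\in\I$, let
\[
\kappa_{ij}=\frac1{|\sigma_i-\sigma_j|}+\frac1{\sigma_i+\sigma_j}\quad(i\ne j),\qquad
\kappa_{jj}=\frac1{2\sigma_j}\quad(j\le q),\qquad \kappa_{q+1,q+1}=0 .
\]
Given $r\in[1,\infty]$, we define
\begin{equation}\label{test}
\begin{gathered}
\rho_j=\max(\|R_{\cdot j}\|_r,\|L_{\cdot j}\|_r),\qquad
\alpha=\max_{i\in\I}\bigl\|(\kappa_{ij}\rho_j)_{j\in\I}\bigr\|_{r'},\\
\eta=\max(\|P\|_r,\|Q\|_r),\qquad
\eps_r=\max\bigl(\alpha,\tfrac53\eta\bigr).
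\end{gathered}
\end{equation}

\begin{theorem}\label{th-test}
Let $p\ge1$ and $1\le r\le\infty$. Let $(U_0,V_0,\Sigma_0)$ be a regular triplet, with residual norms $\rho_j$, such that
\[
\eps:=\eps_r\le 1/10 .
\]
Then the sequence $(U_{i+1},V_{i+1},\Sigma_{i+1})=F_p(U_i,V_i,\Sigma_i)$ is well defined and converges with order $p+1$ to a regular solution $(U_\infty,V_\infty,\Sigma_\infty)$ of \eqref{system}. For $i\ge0$ and $j\le q$,
\begin{align*}
\|U_i-U_\infty\|_2,\ \|V_i-V_\infty\|_2&\le 3\cdot2^{-(p+1)^i+1}\eps,\\
|(\Sigma_i-\Sigma_\infty)_{jj}|&\le \tfrac32\cdot2^{-(p+1)^i+1}\rho_j .
\end{align*}
\end{theorem}

\begin{theorem}\label{th-sharp}
Let $\Sigma_0$ be regular, let $\delta,\nu\ge0$, and define $\theta$ by \eqref{theta}.
\begin{enumerate}
\item Suppose $0<\theta<1$. For all $M,U_0,V_0$ satisfying \eqref{deltanu}, the continuation algorithm is well defined and stops after
\[
N\le\Bigl\lceil\Gamma\Bigl(1+\log\frac1{1-\theta}\Bigr)\Bigr\rceil
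\]
steps. It returns a regular triplet with $\eps_2\le1/20$. From this triplet, for every $p\geq 1$, the iterates of $F_p$ converge with order $p+1$ to a regular solution of \eqref{system}.
\item Suppose $\theta\ge1$. Then there are diagonal matrices $M,U_0,V_0$, with $m=\ell$ and $n=q$, which satisfy \eqref{deltanu} and for which \eqref{system} has no regular solution.
\end{enumerate}
\end{theorem}

In terms of condition \eqref{AY} these results read as follows.

\begin{corollary}\label{cor}
Consider condition \eqref{AY} for regular triplets, with $u_0>0$.
\begin{enumerate}
\item If it holds with $(a,u_0)=(1,0.035)$, or with one of the three pairs of \cite{AY}, then $\eps_1\le1/10$. Thus Theorem~\ref{th-test} applies without continuation.
\item Suppose it holds with $a=1$ and $u_0\le1/4$, possibly with $\|\cdot\|_2$ in place of $\|\cdot\|$. Then $\theta<1$ for $\delta=u_0/\kappa$ and $\nu=u_0/(\kappa K)$, so part~1 of Theorem~\ref{th-sharp} applies. If $u_0<1/4$, then $N\le\lceil300(1+\log\frac1{1-4u_0})\rceil$.
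\item If $a<1$, or if $a=1$ and $u_0>1/4$, it is satisfied by some $2\times2$ data for which \eqref{system} has no regular solution.
\end{enumerate}
\end{corollary}

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c||c|c|}
\hline
&\multicolumn{3}{c||}{$H_p$, from \cite{AY}}&\multicolumn{2}{c|}{$F_p$, every $p\ge1$}\\
&$p=1$&$p=2$&$p\ge3$&alone&after continuation\\
\hline
$a$&$2$&$4/3$&$4/3$&$1$&$1$\\
$u_0$&$0.0289$&$0.046$&$0.0297$&$0.035$&$1/4$\\
norm&$\|\cdot\|$&$\|\cdot\|$&$\|\cdot\|$&$\|\cdot\|$&$\|\cdot\|_2$\\
\hline
\end{tabular}
\caption{Admissible constants in condition \eqref{AY}.}\label{tab}
\end{table}

\begin{remark}
Theorem~\ref{th-test} allows much more than \eqref{AY}. Let $g_j$ be the distance from $\sigma_j$ to the other points of $\{\sigma_1,\dots,\sigma_q,0\}$, and let $g=\min_j g_j$. Then $\kappa_{ij}\le2/g_j$, $\kappa_{jj}\le1/(2g)$, and $\kappa_{ij}\le2/(g|i-j|)$ for $i\ne j$. So the test holds if $\eta\le0.06$ and, for all $j$,
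\[
\rho_j\le\frac{g_j}{20}\quad(r=1),\qquad
\rho_j\le\frac{g}{40}\quad(r=2),\qquad
\rho_j\le\frac{g}{50(1+\log q)}\quad(r=\infty).
\]
For $r=1$ each residual is compared with its own gap only. When $\ell=q$, the case $r=2$ involves only the Euclidean norms of the columns of $R$ and $L$, and the case $r=\infty$ only their largest entries.
\end{remark}

\subsection{Arithmetic complexity}

One evaluation of $F$ takes the six products $MV$, $U^*(MV)$, $U^*U$, $V^*V$, $UX$, $VY$, together with matrix additions and $O(\ell^2)$ scalar operations. Hence $F_p$ takes $6\lceil\log_2(p+1)\rceil$ products. The count given in \cite{AY} for $H_p$ grows at least linearly with $p$. A continuation step takes eight products of matrices of size at most $\ell$. We have not tried to optimize the constant in $\Gamma$.

\subsection{Outline of this paper}

Section~\ref{sec-related} discusses earlier work. Section~\ref{sec-lin} solves \eqref{lin} and bounds the solution. Section~\ref{sec-conv} analyses one application of $F$ and proves Theorem~\ref{th-test}. The two parts of Theorem~\ref{th-sharp} are proved in Sections~\ref{sec-below} and~\ref{sec-above}, and Corollary~\ref{cor} in Section~\ref{sec-cor}. Section~\ref{sec-Hp} proves that the theorem of \cite{AY} does not hold for $H_p$ with $a=1$.

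\section{Related works and discussion}\label{sec-related}

\subsection{Short overview of refinement methods}

Davies and Smith \cite{DS} update an SVD by explicit perturbation formulas. Van der Hoeven and Yakoubsohn \cite{HY} certify a quadratic method and combine it with a homotopy. Khouja, Mourrain and Yakoubsohn \cite{KMY} give a test of the form \eqref{AY}, with $a=2$, for diagonalization.

Ogita and Aishima introduced refinement by matrix products for the symmetric eigenproblem \cite{OA18} and for the SVD \cite{OA20}; see also \cite{UTO}. The linearization \eqref{lin} is essentially theirs. Their convergence theorems assume that the distance to the unknown exact vectors is below a bound that depends on the dimension and on the norm of the matrix. For a symmetric $n\times n$ matrix $A$ with minimal gap $g$, the version stated in \cite[Theorem~1]{TO} requires a distance below $\min(g/(10\sqrt n\|A\|_2),1/100)$. That paper also writes the step in terms of the residual. According to its abstract, \cite{NV} extends the SVD step to complex matrices and handles clusters with a per-pair version of the Ogita--Aishima analysis.

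For non-Hermitian eigenproblems, Terao \cite{Te} proves exact identities for the residual and the biorthogonality error after one step. They are close to our Lemma~\ref{lem-id}. He derives one-step estimates from them and does not analyse the region of attraction. Kenmoe, Kriemann, Smerlak and Zadorin \cite{IPT} diagonalize a perturbation $\Delta$ of a diagonal matrix when $\|G\|_2\|\Delta\|_2<3-2\sqrt2$, where $G$ is the matrix of inverse gaps. This condition does not contain $K$, but the convergence is linear and no orthogonality defect has to be corrected.

For $\nu<1$, the condition $\theta<1$ says that the intervals
\[
\Bigl[\frac{\sigma_j-\delta}{1+\nu},\ \frac{\sigma_j+\delta}{1-\nu}\Bigr],\qquad j\le q,
\]
are pairwise disjoint and exclude zero. These enclosures come from inequalities of Weyl and Ostrowski type, and are standard in verified computation \cite{Ru}. Following a path by Newton steps is also classical; see \cite{ABBCS} for eigenpairs. Our contribution is the test \eqref{test} and the proof that an inversion-free method of any order covers the whole region $\theta<1$.

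\subsection{The method of Armentano and Yakoubsohn}

The following example shows the size of the gain. Take $\ell=q$ and $\sigma_j=2^{q-j}$, so that $\kappa=4/3$ and $K=2^{q-1}$. Condition \eqref{AY} with $a=4/3$ requires $\|\Delta\|=O(2^{-q/3})$ and $\|P\|,\|Q\|=O(2^{-4q/3})$. Here $\kappa_{ij}\le8/(3\sigma_j)$, so Theorem~\ref{th-test} with $r=1$ applies as soon as $\|\Delta\|+\max(\|P\|,\|Q\|)\le3/80$. Theorem~\ref{th-sharp} applies as soon as $2\delta+3\nu<1$.

The theorem of \cite{AY} includes the bound $\|\Sigma_i-\Sigma_\infty\|\le c\,2^{-(p+1)^i+1}u_0$ with an absolute constant $c$. With $a=1$ this bound fails for $H_p$, which is why we change the map.

\begin{proposition}\label{prop-Hp}
Let $p\ge1$, $u_0>0$ and $c>0$. There are real $2\times2$ data satisfying \eqref{AY} with $a=1$, and an index $i\in\{1,2\}$, such that the $i$-th iterate of $H_p$ satisfies $\|\Sigma_i-\Sigma_\infty\|>c$ for every solution $(U_\infty,V_\infty,\Sigma_\infty)$ of \eqref{system}.
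\end{proposition}

\section{The linearized SVD system}\label{sec-lin}

\subsection{Solving the equations}

\begin{proposition}\label{prop-solve}
For a regular triplet, the matrices \eqref{XYS} satisfy \eqref{lin}, and $S$ is real.
\end{proposition}

\begin{proof}
For $i\ne j$, the blocks $(i,j)$ of the first two equations are
\[
\sigma_jX_{ij}-\sigma_iY_{ij}=R_{ij}\quad(j\le q),\qquad
\sigma_jY_{ij}-\sigma_iX_{ij}=L_{ij}\quad(i\le q),
\]
where a missing block of $Y$ is always multiplied by $\sigma_{q+1}=0$. They hold because $\sigma_jc_{ij}-\sigma_ic'_{ij}=1$ and $\sigma_jc'_{ij}-\sigma_ic_{ij}=0$. On the diagonal, both equations follow from $\sigma_j(X_{jj}-Y_{jj})=(R_{jj}-L_{jj})/2$ and the definition of $S$.

For $j\le q$ we have $R_{jj}=\Delta_{jj}-\sigma_jP_{jj}$ and $L_{jj}=\overline{\Delta_{jj}}-\sigma_jQ_{jj}$. Hence $S$ is real and
\[
2\operatorname{Re}X_{jj}=\tfrac12(Q_{jj}-P_{jj})-\tfrac12(P_{jj}+Q_{jj})=-P_{jj}.
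\]
In the same way $2\operatorname{Re}Y_{jj}=-Q_{jj}$. Also $X_{q+1,q+1}=-P_{q+1,q+1}/2$. So the last two equations hold on the diagonal blocks.

Let $i\ne j$. The matrix $\Xi=\Delta\Sigma^*+\Sigma\Delta^*-\Sigma Q\Sigma^*$ is Hermitian, and
\[
(\sigma_j^2-\sigma_i^2)X_{ij}=(R\Sigma^*+\Sigma L)_{ij}=\Xi_{ij}-\sigma_j^2P_{ij}.
\]
Exchanging $i$ and $j$ and taking adjoints gives $(\sigma_i^2-\sigma_j^2)(X^*)_{ij}=\Xi_{ij}-\sigma_i^2P_{ij}$. By subtraction, $(X+X^*)_{ij}=-P_{ij}$. For $Y$ the argument is the same, starting from
\[
(\sigma_j^2-\sigma_i^2)Y_{ij}=(\Sigma^*\Delta+\Delta^*\Sigma-\Sigma^*P\Sigma)_{ij}-\sigma_j^2Q_{ij}.\qedhere
\]
\end{proof}

\subsection{Error analysis}

\begin{proposition}\label{prop-bounds}
For a regular triplet, let $\eps=\eps_r$. Then $|S_{jj}|\le\rho_j$ for $j\le q$, and
\begin{gather*}
\|X\|_r,\ \|Y\|_r\le1.3\,\eps,\qquad \|X^*\|_r,\ \|Y^*\|_r\le1.9\,\eps,\\
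\|(RY)_{\cdot j}\|_r,\ \|(LX)_{\cdot j}\|_r\le1.3\,\eps\rho_j\qquad(j\in\I).
\end{gather*}
\end{proposition}

\begin{proof}
The bound on $S$ is immediate. For $i\ne j$ we have $\kappa_{ij}=2\max(\sigma_i,\sigma_j)/|\sigma_i^2-\sigma_j^2|$. Therefore $|c_{ij}|,|c'_{ij}|\le\kappa_{ij}/2$, and this also holds for $i=j$. Thus $X+D$ is the average of two matrices to which Lemma~\ref{lem-schur} below applies, and
\[
\|X+D\|_r\le\alpha,\qquad \|(L(X+D))_{\cdot j}\|_r\le\alpha\rho_j .
\]
Each diagonal block of $D$ has norm at most $\eta/2$. So $\|D\|_r\le\eta/2$ and $\|(LD)_{\cdot j}\|_r\le\eta\rho_j/2$. Since $\eta\le0.6\,\eps$, we have $\alpha+\eta/2\le1.3\,\eps$, which gives the bounds on $X$ and $LX$.

The bounds on $Y$ and $RY$ follow in the same way, with the coefficients and the block of $D$ that involve the index $q+1$ replaced by zero. Finally $X^*=-P-X$ and $Y^*=-Q-Y$ by Proposition~\ref{prop-solve}.
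\end{proof}

\subsection{Technical lemma}

For $r=2$ and scalar blocks, the first inequality below is a known bound for Hadamard products \cite[Section~5.5]{HJ}.

\begin{lemma}\label{lem-schur}
Let $A,B\in\C^{\ell\times\ell}$ satisfy $\|A_{\cdot j}\|_r,\|B_{\cdot j}\|_r\le\rho_j$ for all $j\in\I$. Let $T_{ij}=\gamma_{ij}A_{ij}$, with scalars $|\gamma_{ij}|\le\kappa_{ij}$. Then $\|T\|_r\le\alpha$ and $\|(BT)_{\cdot j}\|_r\le\alpha\rho_j$.
\end{lemma}

\begin{proof}
Let $y=(y_j)_{j\in\I}$ be a vector. Put $a_{ij}=\|A_{ij}y_j\|_r/\rho_j$, or $a_{ij}=0$ if $\rho_j=0$. Then $\|(a_{ij})_i\|_r\le\|y_j\|_r$. By H\"older's inequality,
\[
\|(Ty)_i\|_r\le\sum_j\kappa_{ij}\rho_ja_{ij}\le\alpha\,\|(a_{ij})_j\|_r .
\]
Taking the $\ell^r$ norm in $i$ bounds $\|Ty\|_r$ by $\alpha$ times the $\ell^r$ norm of the whole family $(a_{ij})$. The latter is at most $\|y\|_r$.

Next fix $j$ and a vector $z$ of the size of that block. Since $\kappa_{ij}=\kappa_{ji}$, H\"older's inequality gives
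\[
\|(BT)_{\cdot j}z\|_r\le\sum_i\rho_i\kappa_{ji}\|A_{ij}z\|_r\le\alpha\|A_{\cdot j}z\|_r\le\alpha\rho_j\|z\|_r.\qedhere
\]
\end{proof}

\section{Convergence analysis: a general result}\label{sec-conv}

A superscript $+$ marks the quantities attached to $F(U,V,\Sigma)$.

\begin{theorem}\label{th-step}
Let $(U,V,\Sigma)$ be regular, with $\eps=\eps_r\le1/10$. Then $F(U,V,\Sigma)$ is regular, and
\[
\rho_j^+\le4\eps\rho_j\quad(j\in\I),\qquad \eps_r^+\le5\eps^2 .
\]
\end{theorem}

\begin{proof}
From $\kappa_{ij}\rho_j\le\eps$ we get, for $j\le q$,
\begin{equation}\label{rhogap}
\rho_j\le\eps|\sigma_i-\sigma_j|\quad(i\ne j),\qquad \rho_j\le2\eps\sigma_j .
\end{equation}
Since $|S_{jj}|\le\rho_j$, it follows that $\sigma_j^+\ge0.8\,\sigma_j$ and that $\sigma_i^+-\sigma_j^+\ge0.8\,(\sigma_i-\sigma_j)$ for $i<j\le q$. So the new triplet is regular, and $\kappa_{ij}^+\le\frac54\kappa_{ij}$ for all $i,j\in\I$.

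We take the block column $j$ in the identities for $R^+$ and $L^+$ of Lemma~\ref{lem-id} below. The matrix $S$ is diagonal, so the block columns $j$ of $XS$ and $YS^*$ have norm at most $1.3\,\eps\rho_j$. With Proposition~\ref{prop-bounds} and $\eta\le0.6\,\eps\le0.06$, this gives
\[
\rho_j^+\le1.19\,(1.3+0.6+1.06\cdot1.3)\,\eps\rho_j\le4\eps\rho_j .
\]
Hence $\alpha^+\le\frac54\cdot4\eps\alpha\le5\eps^2$. The identities for $P^+$ and $Q^+$ give
\[
\eta^+\le(1.3^2+1.9\cdot0.6\cdot1.13)\,\eps^2\le3\eps^2 .
\]
Thus $\frac53\eta^+\le5\eps^2$ as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-test}]
Let a superscript $(k)$ refer to the $k$-th iterate of $F$, and let $\lambda_k=2^{1-2^k}$, so that $\lambda_{k+1}=\lambda_k^2/2$. By Theorem~\ref{th-step} and induction, all iterates are regular and
\[
\eps_r^{(k)}\le\lambda_k\eps,\qquad \rho_j^{(k+1)}\le0.4\,\lambda_k\rho_j^{(k)},\qquad\rho_j^{(k)}\le\lambda_k\rho_j .
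\]
We have $\lambda_0=1$ and $\lambda_h\le1/2$ for $h\ge1$. Comparison with geometric series gives
\begin{equation}\label{tails}
\sum_{h\ge k}\lambda_h\le\Bigl(1+\frac{1/2}{1-1/4}\Bigr)\lambda_k=\frac53\lambda_k,\qquad
\sum_{h\ge k}\rho_j^{(h)}\le\Bigl(1+\frac{0.4}{1-0.2}\Bigr)\rho_j^{(k)}\le\frac32\lambda_k\rho_j .
\end{equation}

The spectral norm of a Hermitian matrix is at most any of its induced norms. At each iterate we therefore have $\|U\|_2^2\le1+\eta\le1.06$ and $\|X\|_2^2\le\|X^*\|_r\|X\|_r$. By Proposition~\ref{prop-bounds},
\[
\|U^{(k+1)}-U^{(k)}\|_2\le\sqrt{1.06\cdot1.9\cdot1.3}\;\lambda_k\eps\le1.7\,\lambda_k\eps .
\]
The same holds for $V$, and $|\sigma_j^{(k+1)}-\sigma_j^{(k)}|\le\rho_j^{(k)}$. By \eqref{tails} the iterates converge, with
\[
\|U^{(k)}-U_\infty\|_2,\ \|V^{(k)}-V_\infty\|_2\le3\lambda_k\eps,\qquad
|(\Sigma^{(k)}-\Sigma_\infty)_{jj}|\le\tfrac32\lambda_k\rho_j .
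\]
At the limit $P$, $Q$ and $R$ vanish, hence so does $\Delta=R+P\Sigma$. The last estimate for $k=0$, together with \eqref{rhogap}, shows that $\Sigma_\infty$ is regular. Finally, the $i$-th iterate of $F_p$ corresponds to $k=i\lceil\log_2(p+1)\rceil$, for which $2^k\ge(p+1)^i$.
\end{proof}

\begin{lemma}\label{lem-id}
For a regular triplet,
\begin{align*}
R^+&=(I+X^*)\bigl(RY-PR-(I+P)XS\bigr),& P^+&=-X^2+X^*P(I+X),\\
L^+&=(I+Y^*)\bigl(LX-QL-(I+Q)YS^*\bigr),& Q^+&=-Y^2+Y^*Q(I+Y).
\end{align*}
\end{lemma}

\begin{proof}
We have $U^*MV=R+(I+P)\Sigma$. Hence
\begin{align*}
R^+&=(I+X^*)\bigl(U^*MV(I+Y)-(I+P)(I+X)(\Sigma+S)\bigr)\\
&=(I+X^*)\bigl(R+RY+(I+P)(\Sigma Y-X\Sigma-S-XS)\bigr).
\end{align*}
By \eqref{lin}, $\Sigma Y-X\Sigma-S=-R$, which gives the formula for $R^+$. Next,
\[
P^+=(I+X^*)(I+P)(I+X)-I=(P+X+X^*)+(P+X^*)X+X^*P(I+X),
\]
and $P+X^*=-X$. The formulas for $L^+$ and $Q^+$ follow on replacing $(M,U,V,\Sigma)$ by $(M^*,V,U,\Sigma^*)$ in this computation and using the other two equations of \eqref{lin}.
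\end{proof}

\begin{remark}
The matrix $\Sigma$ does not occur in these identities, and this is what removes $K$ from the analysis. In contrast, $\Delta^+=R^++P^+\Sigma^+$ can be of size $K\eps^2$, and so much larger than $\Delta$.
\end{remark}

\section{Proof of Theorem~\ref{th-sharp}: case $\theta<1$}\label{sec-below}

\subsection{Notations}

In this section $\sigma_j$ and $\kappa_{ij}$ refer to $\Sigma_0$. For another family $d=(d_j)$ we write $\kappa_{ij}(d)$, always with $d_{q+1}=0$. Put $b_j=\delta+\nu\sigma_j$ for $j\in\I$.

Since $\nu\le\theta<1$, the matrices $A_t$ and $C_t$ are positive definite. Let $s_1(t)\ge\dots\ge s_q(t)$ be the singular values of the $\ell\times q$ matrix
\[
M_t=A_t^{-1/2}B_tC_t^{-1/2}.
\]
The data \eqref{datat} are those of the triplet $(A_t^{1/2}Z,C_t^{1/2}W,\Sigma)$ for the matrix $M_t$. Items (b) and (c) of a continuation step apply $F$ to this triplet, so Section~\ref{sec-conv} is available at each time. The square roots are used only in the proof. We take $r=2$ throughout.

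\subsection{Proof}

We show by induction that, after each step, $\Sigma$ is regular and the data at the current time satisfy $\eps_2\le1/20$. At the start $\eps_2=0$. Assume the claim for $(Z,W,\Sigma)$ at time $t<1$, and let $t'$ be the next time, so that
\begin{equation}\label{dt}
t'-t\le(1-\theta t)/\Gamma .
\end{equation}
It suffices to prove that the data of the same $(Z,W,\Sigma)$ at time $t'$ satisfy $\eps_2\le1/10$. Theorem~\ref{th-step} then gives regularity and $\eps_2\le1/20$ after the correction.

\emph{The gaps.} Let $d_j$ be the entries of $\Sigma$, and write $s_j=s_j(t)$. Apply Theorem~\ref{th-test} to $M_t$. The limit is a regular SVD of $M_t$, so $|d_j-s_j|\le\frac32\rho_j$. By \eqref{rhogap} with $\eps\le1/20$,
\[
|d_j-s_j|\le0.075\,|d_i-d_j|\quad(i\ne j),\qquad |d_j-s_j|\le0.15\,d_j .
\]
Thus $|s_i\pm s_j|\le1.15\,|d_i\pm d_j|$ and $d_j\le s_j/0.85$. With Lemma~\ref{lem-path} below we obtain, for $i,j\in\I$,
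\begin{equation}\label{compare}
\kappa_{ij}(d)\le1.15\,\kappa_{ij}(s)\le\frac{2.3\,\kappa_{ij}}{1-\theta t},\qquad
\delta+\nu d_j\le\frac{b_j}{0.85\,(1-\nu)} .
\end{equation}

\emph{The orthogonality defects.} At time $t$ we have $\eta\le0.03$. The eigenvalues of $A_t$ and $C_t$ are at least $1-\nu$, so
\begin{equation}\label{ZW}
\|Z\|_2^2,\ \|W\|_2^2\le\frac{1.03}{1-\nu}.
\end{equation}
From $t$ to $t'$, the matrix $P$ changes by $(t'-t)Z^*P_0Z$ and $Q$ by $(t'-t)W^*Q_0W$. As $\nu\le\theta$, these changes have norm at most
\[
\frac{1.03\,\nu}{\Gamma(1-\nu)}\le\frac{1.03}{168}<0.01 .
\]
Hence $\frac53\eta\le1/10$ at time $t'$.

\emph{The residuals.} The changes of $R$ and $L$ are
\[
(t'-t)\,Z^*(\Delta_0W-P_0Z\Sigma)\qquad\text{and}\qquad(t'-t)\,W^*(\Delta_0^*Z-Q_0W\Sigma^*).
\]
By \eqref{ZW}, their block columns $j$ have norm at most $(t'-t)\frac{1.03}{1-\nu}(\delta+\nu d_j)$. By \eqref{dt}, \eqref{compare} and Lemma~\ref{lem-beta} below, $\alpha$ increases by at most
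\[
\frac{1.03\cdot2.3}{0.85\,\Gamma(1-\nu)^2}\ \max_{i\in\I}\|(\kappa_{ij}b_j)_j\|_2
\le\frac{2.8\,(3\theta+2\nu\sqrt q)}{\Gamma(1-\nu)^2}=\frac1{20}.
\]
So $\alpha\le1/10$ at time $t'$, and the induction is complete.

\emph{The number of steps.} Before truncation at $t=1$, each step multiplies $1-\theta t$ by $1-\theta/\Gamma$, which lies in $(0,e^{-\theta/\Gamma}]$. The loop stops when $1-\theta t$ reaches $1-\theta$. Hence $N\le\lceil\frac\Gamma\theta\log\frac1{1-\theta}\rceil$. The inequality $\log\frac1{1-\theta}\le\frac\theta{1-\theta}$ gives
\[
\frac1\theta\log\frac1{1-\theta}\le1+\log\frac1{1-\theta},
\]
and the stated bound follows.

At time $1$ the data \eqref{datat} are those of $(U_0Z,V_0W,\Sigma)$ for the matrix $M$. The output therefore satisfies $\eps_2\le1/20$, and Theorem~\ref{th-test} applies to it. \qed

\subsection{Technical lemmas}

\begin{lemma}\label{lem-path}
For $0\le t\le1$ the numbers $s_j=s_j(t)$, $j\le q$, are positive and distinct. For $i,j\in\I$,
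\[
\kappa_{ij}(s)\le\frac{2\kappa_{ij}}{1-\theta t},\qquad \delta+\nu s_j\le\frac{b_j}{1-\nu}.
\]
\end{lemma}

\begin{proof}
We use two classical facts \cite[Theorem~3.3.16]{HJ}. Adding a matrix $E$ moves each singular value by at most $\|E\|_2$. Multiplying on either side by a matrix $E$ multiplies each singular value by at most $\|E\|_2$. Applied to $B_t=\Sigma_0+t\Delta_0$, to the definition of $M_t$, and to $B_t=A_t^{1/2}M_tC_t^{1/2}$, they give
\[
\frac{\sigma_j-t\delta}{1+t\nu}\le s_j\le\frac{\sigma_j+t\delta}{1-t\nu}\qquad(j\le q).
\]
Since $\delta\le\theta\sigma_j$, we get $s_j\ge(1-\theta t)\sigma_j/2$. For $j<q$,
\[
s_j-s_{j+1}\ge\frac{\sigma_j-\sigma_{j+1}-t(b_j+b_{j+1})}{1-t^2\nu^2}\ge(1-\theta t)(\sigma_j-\sigma_{j+1}).
\]
Summing these inequalities bounds all the differences $s_i-s_j$ from below, and the estimate of $\kappa_{ij}(s)$ follows. The upper bound on $s_j$ gives $\delta+\nu s_j\le b_j/(1-t\nu)$ for $j\le q$. For $j=q+1$ we have $\delta+\nu s_j=b_j$.
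\end{proof}

\begin{lemma}\label{lem-beta}
For every $i\in\I$ we have $\|(\kappa_{ij}b_j)_{j\in\I}\|_2\le3\theta+2\nu\sqrt q$.
\end{lemma}

\begin{proof}
The sequence $(b_j)$ is nonincreasing, and $b_k+b_{k+1}\le\theta(\sigma_k-\sigma_{k+1})$ for $k<q$. For distinct $i,j\le q$, summation gives
\[
2|i-j|\min(b_i,b_j)\le\theta|\sigma_i-\sigma_j| .
\]
Moreover $b_j\le\min(b_i,b_j)+\nu|\sigma_i-\sigma_j|$ and $\kappa_{ij}\le2/|\sigma_i-\sigma_j|$. Using also $\delta\le\theta\sigma_i$, we find for $i\le q$
\[
\kappa_{ij}b_j\le\frac\theta{|i-j|}+2\nu\quad(j\le q,\ j\ne i),\qquad
\kappa_{ii}b_i\le\frac\theta2+2\nu,\qquad \kappa_{i,q+1}b_{q+1}\le2\theta .
\]
The norm is therefore at most $\theta(\pi^2/3+1/4+4)^{1/2}+2\nu\sqrt q$, and the coefficient of $\theta$ is less than $3$.

Now let $i=q+1$. For $j\le q$ we have $\theta\sigma_j\ge(2(q-j)+1)\delta$, hence
\[
\kappa_{q+1,j}b_j=\frac{2\delta}{\sigma_j}+2\nu\le\frac{2\theta}{2(q-j)+1}+2\nu .
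\]
The norm is at most $\pi\theta/\sqrt2+2\nu\sqrt q$.
\end{proof}

\section{Proof of Theorem~\ref{th-sharp}: case $\theta\ge1$}\label{sec-above}

If $\delta\ge\sigma_q$, take $U_0=I_\ell$ and $V_0=I_q$, and let $M$ be $\Sigma_0$ with $\sigma_q$ replaced by $0$. Then \eqref{deltanu} holds and $M$ has a zero singular value.

Otherwise there is $j<q$ such that
\[
\theta_j:=\frac{2\delta+\nu(\sigma_j+\sigma_{j+1})}{\sigma_j-\sigma_{j+1}}\ge1 .
\]
Put $\delta'=\delta/\theta_j$ and $\nu'=\nu/\theta_j$. Then $2\delta'+\nu'(\sigma_j+\sigma_{j+1})=\sigma_j-\sigma_{j+1}$. Hence $\nu'<1$ and
\[
\frac{\sigma_j-\delta'}{1+\nu'}=\frac{\sigma_{j+1}+\delta'}{1-\nu'}=:s .
\]
Let $M$ be $\Sigma_0$ with both $\sigma_j$ and $\sigma_{j+1}$ replaced by $s$. Let $U_0$ and $V_0$ be identity matrices with the diagonal entries $j$ and $j+1$ replaced by $\sqrt{1+\nu'}$ and $\sqrt{1-\nu'}$. Then $P_0$ and $Q_0$ are diagonal with entries in $\{0,\pm\nu'\}$, and $\Delta_0$ is diagonal with entries in $\{0,\pm\delta'\}$. So \eqref{deltanu} holds and $M$ has a double singular value.

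In both cases \eqref{system} has no regular solution. \qed

\begin{remark}
If $\delta>0$ and some $\theta_j>1$, there is an obstruction even when the limit is not required to be regular. In the second construction $\delta'<\delta$, so \eqref{deltanu} holds for all $M'$ near $M$, with the same initial triplet. Suppose that a method has iterates continuous in $M'$ which converge to a solution uniformly in $M'$. Then $V_\infty(M')$ is continuous at $M$.

Perturb the block $sI_2$ of $M$ by $\tau\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$ or by $\tau\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, and let $\tau\to0$. We find that both $e_j$ and $(e_j+e_{j+1})/\sqrt2$ are, up to a phase, columns of the unitary matrix $V_\infty(M)$. This is impossible, so no such method exists.
\end{remark}

\section{Proof of Corollary~\ref{cor}}\label{sec-cor}

Let $y=\sigma_1/\sigma_q>1$. By the definitions of $\kappa$ and $K$,
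\begin{equation}\label{kK}
\kappa K\ge\max\Bigl(y,\frac{2y^2}{y^2-1}\Bigr)\ge1+\sqrt2 .
\end{equation}
The last inequality holds because the second function decreases and the two are equal at $y=1+\sqrt2$.

\emph{Part 1.} Take $r=1$. By \eqref{RL}, $\rho_j\le\|\Delta\|+\sigma_j\eta$ for all $j\in\I$. For $i,j\le q$ this gives $\kappa_{ij}\rho_j\le\kappa\|\Delta\|+\kappa K\eta$. If $i$ or $j$ equals $q+1$, it gives $\kappa_{ij}\rho_j\le2\kappa\|\Delta\|+2\eta$. Condition \eqref{AY} says that $\kappa\|\Delta\|\le u_0(\kappa K)^{1-a}$ and $\eta\le u_0(\kappa K)^{-a}$. For $a\ge1$, we obtain from \eqref{kK}
\[
\eps_1\le\Bigl(2+\frac2{\kappa K}\Bigr)(\kappa K)^{1-a}u_0\le2\sqrt2\,(1+\sqrt2)^{1-a}u_0 .
\]
This is less than $0.1$ when $u_0\le0.035$. For the remaining pair $(a,u_0)=(4/3,0.046)$ it is less than $0.098$.

\emph{Part 2.} We have $\delta/\sigma_q\le u_0$ and $1/(\sigma_j-\sigma_{j+1})<\kappa$. Hence $\theta<\kappa(2\delta+2K\nu)=4u_0\le1$. From $\theta<1$ we get
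\[
\frac{\sigma_j}{\sigma_{j+1}}\ge\frac{1+\nu}{1-\nu}\ge e^{2\nu}\qquad(j<q).
\]
Therefore $\nu q\le2\nu(q-1)\le\log y\le\kappa K$, and so $\nu^2q\le\nu\kappa K\le1/4$. Also $\nu\le1/8$ by \eqref{kK}. Thus $\Gamma\le56\cdot4\cdot(8/7)^2<300$, and the bound on $N$ follows from Theorem~\ref{th-sharp}.

\emph{Part 3.} Let $\Sigma_0=\diag(K,K-1)$, $\delta=u_0\kappa^{-a}K^{1-a}$ and $\nu=u_0(\kappa K)^{-a}$. As $K\to\infty$ we have $\kappa\to1$ and
\[
\theta\ge2\delta+(2K-1)\nu\sim4u_0K^{1-a}.
\]
Under either hypothesis, $\theta>1$ for large $K$. In the example of Section~\ref{sec-above} the matrices $P_0$, $Q_0$, $\Delta_0$ are diagonal, so their norms $\|\cdot\|$ and $\|\cdot\|_2$ agree. That example satisfies \eqref{AY}. \qed

\section{Proof of Proposition~\ref{prop-Hp}}\label{sec-Hp}

We recall from \cite{AY} how $H_p$ acts on real square data. It uses two real polynomials $s_p$ and $c_p$ that vanish at $0$. Here $s_1(u)=-u/2$ and $c_p(u)=u+e_p(u)$, with $e_p$ even and $e_1=0$. First $U$ and $V$ are replaced by $\tilde U=U(I+s_p(P))$ and $\tilde V=V(I+s_p(Q))$. Then, starting from $\Theta_0=\Psi_0=0$, one forms for $k=1,\dots,p$
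\[
T_k=(I+\Theta_{k-1})^*\tilde U^*M\tilde V(I+\Psi_{k-1}).
\]
One finds skew-symmetric $X_k,Y_k$ such that $X_k\Sigma-\Sigma Y_k$ is the off-diagonal part of $T_k$, and sets $\Theta_k=c_p(X_1+\dots+X_k)$ and $\Psi_k=c_p(Y_1+\dots+Y_k)$. The new triplet consists of $\tilde U(I+\Theta_p)$, $\tilde V(I+\Psi_p)$ and the diagonal part of $T_p$.

For $\mu\ge1$ and $\tau>0$ take
\[
M=\mu I+\begin{pmatrix}1&\tau\\\tau&0\end{pmatrix},\qquad U_0=V_0=I,\qquad\Sigma_0=\diag(\mu+1,\mu),\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\]
Then $P_0=Q_0=0$ and $\kappa\|\Delta_0\|\le2\tau$. So \eqref{AY} holds with $a=1$ for all $\mu$, provided $\tau\le u_0/2$. For fixed $\tau$, both singular values of $M$ are $\mu+O(1)$ as $\mu\to\infty$.

We have $J\Sigma_0-\Sigma_0J=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and, for real $x$,
\[
(I+c_p(xJ))^*(I+c_p(xJ))=\phi(x)I,\qquad\phi(x)=(1+e_p(\mathrm ix))^2+x^2 .
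\]
The real polynomial $\phi$ is nonnegative and not constant. In the first iteration we claim that
\[
X_1+\dots+X_k=Y_1+\dots+Y_k=x_kJ,
\]
where $x_0=0$ and, for $k\ge1$, $x_k=\tau+O(\tau^2)$ is a polynomial in $\tau$ independent of $\mu$. Indeed, if this holds for $k-1$, then $T_k$ is the sum of $\mu\phi(x_{k-1})I$ and a symmetric matrix independent of $\mu$. Its off-diagonal entry is a polynomial $w_k=\tau-x_{k-1}+O(\tau^2)$, and $X_k=Y_k=w_kJ$.

If $p\ge2$, it follows that $\Sigma_1=\mu\phi(x_{p-1})I+O(1)$. The polynomial $\phi(x_{p-1})$ in $\tau$ is not constant, so it differs from $1$ for all small $\tau>0$.

If $p=1$, then $U_1=V_1=I+\tau J$, $\Sigma_1=\Sigma_0$ and $P_1=Q_1=\tau^2I$. Hence
\[
\Sigma_2=\mu(1+\tau^2)(1-\tau^2/2)^2I+O(1)=\mu\bigl(1-\tfrac34\tau^4+\tfrac14\tau^6\bigr)I+O(1).
\]

In both cases we fix a small $\tau$ and let $\mu\to\infty$. The diagonal entries of any $\Sigma_\infty$ have modulus $\mu+O(1)$, so $\|\Sigma_i-\Sigma_\infty\|\to\infty$. \qed

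\end{document}
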